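# Rounding Down Suffices to Prove the Compute-Optimal LLM Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery does it take to bound the generalization gap of a compute-optimal language model? Finzi et al. (2025) bound this gap in terms of bits per token, empirical loss variation and quantization error. We give a short, self-contained proof of their main theorem with the same constants. The probabilistic part is Markov's inequality and one union bound. The longest part of the original argument is a second concentration theorem that produces the variance term. We replace it with a deterministic step: round the norm of the residuals down to a power of two. The risk bound is proved for every grid of tuning parameters. The accompanying variance bound is false for arbitrary grids, and we prove it, with no remainder, for an explicit grid of logarithmic size.

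## 1 Introduction

Large language models (LLMs) trained in the compute-optimal regime see many tokens per parameter (Hoffmann et al., 2022). After quantization, such a model stores only a fraction of a bit per training token. Finzi et al. (2025, Theorem 3.4) turn this fact into a generalization bound that can be evaluated on the training data and allows any dependence between tokens.

Their theorem makes two assertions. The first bounds the risk using a quantity $\Sigma$, defined as a minimum over a finite grid. The second bounds $\Sigma$ by twice the root mean square deviation of the loss. Most of the original proof is spent on the second. It derives a quadratic inequality whose coefficients involve the unknown generalization gap, places a prior on an infinite set of floating-point numbers, and tracks the error made by rounding the minimizer of the quadratic.

We show that this work can be dropped. Up to scale, $\Sigma$ is a minimum of sums of two terms. If $r$ is the Euclidean norm of the residuals, the grid point obtained by rounding $r$ down to a power of two makes each term at most $r$. Small values of $r$ are rounded to zero. This is harmless because a small norm forces every residual to be small.

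The complete proof is Appendix A, and it uses no result from the original paper.

## 2 Background

### 2.1 Tokenwise Generalization Bounds

Let $X_1,\dots,X_D$ be tokens from a vocabulary of size $V$, with an arbitrary joint law. Write $\mathbb E_k$ for expectation given $X_{<k}$. Logarithms are natural unless a base is shown. A model $h$ has loss $R_h(x\mid X_{<k})=-\log p_h(x\mid X_{<k})$, and its empirical and tokenwise expected risks are

$$
\hat R_h=\frac1D\sum_{k=1}^D R_h(X_k\mid X_{<k}),\qquad
R_h=\frac1D\sum_{k=1}^D \mathbb E_k\,R_h(X_k\mid X_{<k}).
$$

A quantization $q$ with $N$ parameters and $b$ bits per parameter is decoded from $Nb$ bits. It therefore belongs to a set $\mathcal Q$ of at most $2^{Nb}$ models, fixed before the data are drawn. Its smoothed version $sq$ predicts with $p_{sq}=(1-\alpha)p_q+\alpha/V$.

### 2.2 The Compute-Optimal Bound

Fix $\delta\in(0,1)$ and a nonempty finite grid $K\subset(0,1]$. The complexity is

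$$
\mathcal C=\frac LD,\qquad L=Nb\log2+\log\frac{|K|}{\delta}.
$$

Let $v(x)=x-\log(1+x)\ge0$, with $v(-1)=+\infty$. For a scale $\Delta>0$ and residuals $A_1,\dots,A_D\ge-1$, define

$$
\Sigma=\min_{s\in K}\Sigma_s,\qquad
\Sigma_s=\Delta\sqrt{\mathcal C}\,\frac{1-s}{s}+\frac{\Delta}{sD\sqrt{\mathcal C}}\sum_{k=1}^D v(sA_k).
\tag{1}
$$

For reference losses $\mu_k\ge0$, define

$$
\sigma^2=\frac1D\sum_{k=1}^D\big(R_q(X_k\mid X_{<k})-\mu_k\big)^2 .
$$

Finzi et al. assert the risk bound (2) below, together with $\Sigma\le2\sigma$. Three points in their printed statement need care.

**Smoothing.** The mixture is a mixture of probabilities, as in their Lemma 3.3, although the theorem writes it with losses. The residuals are those of the smoothed model, with the sign and scale of their Theorem 3.1.

**The reference loss.** They write $\mu_k=\mathbb E_{Y\sim p_h}R_q(Y\mid X_{<k})$. Their Lemma 3.2 requires the reference distribution to be determined by the coded model and the context. We allow $\mu_k$ to be any nonnegative function of $q$ and $X_{<k}$ chosen in advance. This includes the mean under $p_q$, and the mean under $p_h$ for a fixed $h$.

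**The grid.** The inequality $\Sigma\le2\sigma$ can hold only for a suitable grid. Their appendix instead derives a separate concentration inequality (their Theorem A.5). It has the closed-form variance term, with $\log|K|$ replaced by $4\log\log(D/\delta)+6$.

Appendix B shows that the conclusion is false without restrictions on the reference loss and the grid.

## 3 Generalization Bound

Three lemmas lead to Theorem 3.4. Only the first involves probability.

### 3.1 An Empirical Concentration Inequality

**Lemma 3.1.** *Let $A_1,\dots,A_D\ge-1$ be integrable and adapted to a filtration, and let $\mathbb E_k$ condition on the past before step $k$. For fixed $s\in(0,1]$ and $L>0$, with probability at least $1-e^{-L}$,*

$$
s\sum_{k=1}^D(A_k-\mathbb E_kA_k)\le L+\sum_{k=1}^D v(sA_k).
$$

The proof is in Appendix A.1. It uses the same product as Finzi et al., written with the logarithms cancelled. We keep the endpoint $s=1$, which they exclude, because the next lemma needs it.

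### 3.2 Bounding the Loss Variation by Rounding

For an integer $m\ge3+\lfloor\log_4D\rfloor$, define the *dyadic grid* of size $m$ by

$$
K_m=\Big\{\frac{\sqrt L}{\sqrt L+w}:w\in W\Big\},\qquad
W=\{0,\tfrac12,1,2,4,\dots,2^{m-3}\}.
$$

There is no circularity, since $L$ depends on the grid only through its size $m$. Note that $L\ge\log3>1$.

**Lemma 3.2.** *If $K=K_m$, then for every $A\in[-1,1]^D$,*

$$
\Sigma\le2\Delta\sqrt{\frac1D\sum_{k=1}^DA_k^2}.
$$

The proof is in Appendix A.2. The lemma holds for every vector, so applying it costs no failure probability.

### 3.3 Smoothing as a Contraction

Set $\alpha=\mathcal C/(1+\mathcal C)$ and $\Delta=\log(V/\alpha)$. Smoothing turns a loss $z\in[0,\infty]$ into

$$
\phi(z)=-\log\big((1-\alpha)e^{-z}+\alpha/V\big).
$$

**Lemma 3.3.** *The map $\phi$ is increasing and $1$-Lipschitz, takes values in $[0,\Delta]$, and satisfies*

$$
\phi(z)+\mathcal C\Delta\le z+\mathcal C\log V+\sqrt{2\mathcal C}.
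$$

The proof is in Appendix A.3. The Lipschitz property lets us state the variance in terms of the unsmoothed losses.

### 3.4 The Bound for Compute-Optimal Language Models

**Theorem 3.4.** *Let $\alpha$ and $\Delta$ be as above. For each $k$, let the center $Y_k\in[0,\Delta]$ be a function of $q$ and $X_{<k}$ chosen in advance. Define $\Sigma$ by (1) with*

$$
A_k=\big(Y_k-R_{sq}(X_k\mid X_{<k})\big)/\Delta .
$$

*(i) For any nonempty finite $K\subset(0,1]$, with probability at least $1-\delta$, every model $h$ and quantization $q\in\mathcal Q$ satisfy*

$$
R_{sq}\le\hat R_h+\mathcal C\log V+\Sigma\sqrt{\mathcal C}+\sqrt{2\mathcal C}+(\hat R_q-\hat R_h).
\tag{2}
$$

*(ii) If $K=K_m$, then on every token stream*

$$
\Sigma\le2\sqrt{\frac1D\sum_{k=1}^D\big(R_{sq}(X_k\mid X_{<k})-Y_k\big)^2}.
$$

*For the centers $Y_k=\phi(\mu_k)$, this gives $\Sigma\le2\sigma$.*

*(iii) For any $K$ with $|K|\ge3+\lfloor\log_4D\rfloor$, statement (i) also holds with $2\sigma$ in place of $\Sigma$, with the same $\mathcal C$ and $\alpha$.*

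The proof is in Appendix A.4. Part (i) is the risk bound of Finzi et al., whose center is the mean smoothed loss under a reference distribution. It is uniform over $\mathcal Q$, so $h$ and $q$ may be chosen after seeing the data.

Parts (ii) and (iii) give their variance bound. The center $\phi(\mu_k)$ stays within their framework. If $\mu_k$ is a mean of unsmoothed losses, then $\phi(\mu_k)$ lies between the smallest and largest smoothed losses. It is therefore the mean smoothed loss under some reference distribution.

The size condition is mild. For $D=3\times10^{11}$ it asks for 22 grid points. The 1000-point grid in the original experiments satisfies it whenever $D<4^{998}$.

## 4 Comparison with the Original Proof

| Step | Finzi et al. (2025) | This proof |
|---|---|---|
| Tail bound | Moment lemma, supermartingale, Ville's inequality | The same product, Markov's inequality |
| Union bounds | Over the grid, over prefix codes, and over floating-point numbers with a summable prior | One count of the pairs $(q,s)$ |
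| Variance term | A second concentration theorem: bound the range of a random minimizer, perturb it, solve for the gap, tune the precision | Round one norm down |
| Smoothing | Optimize $\alpha$, then use a scalar inequality stated without proof | Explicit $\alpha$, Cauchy–Schwarz |
| Passing to unsmoothed variance | Not argued | $\phi$ is $1$-Lipschitz |

The main saving is the variance term. The original proof uses $v(x)\le x^2/(1+x)$, which loses a factor of two near zero. It must then tune almost exactly to reach the constant $2$. Keeping that factor leaves enough room for a grid as coarse as the powers of two. We also choose the grid point from the residuals alone, so there is no inequality to solve for the gap.

The overhead is smaller as well. At $D=3\times10^{11}$ and $\delta=0.01$, the closed-form bound adds $\log22\approx3.1$ nats to $L$, compared with about $19.7$ in the original. Both are negligible next to $Nb\log2$.

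## 5 Additional Related Work

**Generalization Bounds for LLMs.** Prediction smoothing is due to Lotfi et al. (2024a), and tokenwise bounds to Lotfi et al. (2024b). The theorem proved here, and the plan of combining concentration, model counting and smoothing, belong to Finzi et al. (2025). They also identify $\mathcal C/(1+\mathcal C)$ as the approximately optimal smoothing weight. Qiu et al. (2026) restate the bound and apply it with shorter model codes. The original is the only earlier proof we know of.

**Empirical Bernstein Inequalities.** Lemma 3.1 is not new. Its product underlies the empirical Bernstein bound of Howard et al. (2021), which builds on Fan et al. (2015). See also Mineiro (2022) and, for the betting interpretation, Waudby-Smith and Ramdas (2024).

Geometric grids for a tuning parameter are also standard. The closest to ours is that of Mhammedi et al. (2019), for independent data. In our normalization their grid has $s\le1/2$, which at least doubles the term $\Delta\mathcal C$. The closed-form martingale bound of Orabona (2026) likewise has a coefficient above two on its linear term. Chugg and Ramdas (2025) give other closed-form, time-uniform bounds.

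Our contribution is Lemma 3.2 and its use here. Spacing the grid geometrically in $(1-s)/s$ and including $s=1$ preserves the coefficient one and leaves no remainder.

## 6 Discussion

Both forms of the bound come from one concentration inequality. Nothing in the argument is specific to quantization. For code lengths $\ell(q)$ with $\sum_qe^{-\ell(q)}\le1$, replace $Nb\log2$ by $\ell(q)$ for each model, and the same union bound applies.

We have treated only the main theorem. Lemma 3.2 uses two-sided bounds on the residuals, which smoothing supplies, so it does not address variables bounded on one side only. The decrease of loss variation and quantization error with scale remains an empirical finding of the original paper.

## A Proofs

### A.1 Concentration

*Proof of Lemma 3.1.* Let

$$
M=\prod_{k=1}^D(1+sA_k)\,e^{-s\mathbb E_kA_k}.
$$

Each factor is nonnegative and has conditional mean $(1+x)e^{-x}\le1$, where $x=s\mathbb E_kA_k$. Hence $\mathbb EM\le1$, and Markov's inequality gives $\log M\le L$ with probability at least $1-e^{-L}$. This is the claim, because $\log M=s\sum_k(A_k-\mathbb E_kA_k)-\sum_kv(sA_k)$. ∎

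### A.2 Rounding

*Proof of Lemma 3.2.* Put $r=\|A\|_2$ and $a=\max_k|A_k|$. Then $a\le\min(1,r)$ and $r\le\sqrt D<2^{m-2}$. Let $w$ be the largest element of $W$ with $w\le r$, and set

$$
s=\frac{\sqrt L}{\sqrt L+w},\qquad d=\sqrt L\,\frac{1-sa}{s}=w+(1-a)\sqrt L .
$$

If $w>0$, then $d\ge w>r/2$. If $w=0$, then $a\le r<1/2$, so $d>1/2$. In both cases $d>r/2$, and in particular $sa<1$. For $|x|\le sa$,

$$
v(x)=x^2\int_0^1\frac{t\,dt}{1+tx}\le\frac{x^2}{2(1-sa)}.
$$

Substituting into (1), with $\mathcal C=L/D$,

$$
\frac{\sqrt D}{\Delta}\,\Sigma_s
=w+\frac1{s\sqrt L}\sum_kv(sA_k)
\le w+\frac{r^2}{2d}\le r+r. \qquad ∎
$$

### A.3 Prediction Smoothing

*Proof of Lemma 3.3.* The argument of the logarithm defining $\phi$ lies in $[\alpha/V,1]$, and $0<\phi'<1$. Dropping the term $\alpha/V$ gives $\phi(z)\le z+\log(1+\mathcal C)$.

For $x>0$, Cauchy–Schwarz gives the classical bound $\log(1+x)=\int_0^x\frac{dt}{1+t}\le x/\sqrt{1+x}$. Applying it at $\mathcal C$ and at $1/\mathcal C$,

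$$
\phi(z)+\mathcal C\Delta-z-\mathcal C\log V
\le\log(1+\mathcal C)+\mathcal C\log\Big(1+\frac1{\mathcal C}\Big)
\le\sqrt{\mathcal C}\,\frac{\sqrt{\mathcal C}+1}{\sqrt{1+\mathcal C}}
\le\sqrt{2\mathcal C}. \qquad ∎
$$

### A.4 Generalization Bound

*Proof of Theorem 3.4.* (i) The centers and the smoothed losses lie in $[0,\Delta]$, so $|A_k|\le1$. Apply Lemma 3.1 to every pair $(q,s)\in\mathcal Q\times K$. The total failure probability is at most $2^{Nb}|K|e^{-L}=\delta$. Outside the failure event, since $\mathbb E_kY_k=Y_k$, every pair satisfies

$$
R_{sq}-\hat R_{sq}=\frac\Delta D\sum_k(A_k-\mathbb E_kA_k)
\le\frac{\Delta}{sD}\Big(L+\sum_kv(sA_k)\Big)
=\mathcal C\Delta+\Sigma_s\sqrt{\mathcal C}.
$$

Averaging Lemma 3.3 over the observed losses of $q$ gives

$$
\hat R_{sq}+\mathcal C\Delta\le\hat R_q+\mathcal C\log V+\sqrt{2\mathcal C}.
$$

Add the two inequalities, minimize over $s$, and write $\hat R_q=\hat R_h+(\hat R_q-\hat R_h)$.

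(ii) The first inequality is Lemma 3.2. The second follows from $|\phi(z)-\phi(\mu_k)|\le|z-\mu_k|$ at $z=R_q(X_k\mid X_{<k})$.

(iii) Replacing $K$ by the dyadic grid of the same size leaves $\mathcal C$ and $\alpha$ unchanged. Apply (i) and (ii) to that grid with $Y_k=\phi(\mu_k)$. ∎

## B Why the Restrictions Are Needed

These examples are not used in the proof. Except in the last one, $h=q$ and $\mu_k=\mathbb E_{Y\sim p_q}R_q(Y\mid X_{<k})$.

**The grid must contain $1$.** If $q$ predicts uniformly, then $\sigma=0$. But (1) gives $\Sigma>0$ for every finite $K\subset(0,1)$. So no such grid satisfies $\Sigma\le2\sigma$ for all models.

**The unsmoothed variance needs the right center.** Let $p_q=(\frac12,\frac14,\frac1{16},\frac1{16},\frac1{16},\frac1{16})$ in every context, so that $\mu_k=\log4$. A stream repeating the second token has $\sigma=0$. Since $\phi$ is strictly concave, the mean smoothed loss under $p_q$ is less than $\phi(\log4)$. Using that mean as the center gives $A_k\ne0$, and hence $\Sigma>0$ for every grid.

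**No fixed grid size suffices in (iii).** Fix $N,b,\delta$ and $|K|$, and thus $L$. Let $P$ give mass $1/2$ to token 1 and spread the rest uniformly. Put $\xi_k=1$ if $X_k=1$ and $\xi_k=-1$ otherwise. Let $S_n=\sum_{k\le n}\xi_k$ and $\lambda=\frac12\log(V-1)$. The loss of $P$ at $X_k$ equals the entropy of $P$ minus $\lambda\xi_k$.

Draw tokens from $P$ up to and including the first time $\tau$ with $S_\tau\ge2L+2\sqrt{\tau L}+1$, and uniformly afterwards. A simple random walk has $\limsup_n S_n/\sqrt n=\infty$ almost surely, by the law of the iterated logarithm. So $\tau$ is almost surely finite, and its law does not depend on $V$.

Let $q$ be the true conditional law of this stream. Gibbs' inequality gives $R_{sq}\ge R_q$ for every $\alpha$. On $\{\tau\le D\}$ we have $D(R_q-\hat R_q)=\lambda S_\tau$ and $D\sigma^2=\lambda^2\tau$. Inequality (2) with $2\sigma$ in place of $\Sigma$ would then give

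$$
\lambda S_\tau\le L\log V+2\lambda\sqrt{\tau L}+\sqrt{2LD},
\qquad\text{so}\qquad
\lambda\le L\log\frac V{V-1}+\sqrt{2LD}.
$$

This is false for large $V$. Choosing first $D$ and then $V$ large makes the failure probability arbitrarily close to one.

**The reference loss cannot depend freely on the training data.** Draw all tokens independently from $P$, and take $p_q=P$ and $|K|=3+\lfloor\log_4D\rfloor$. Suppose $h$ memorizes the stream in digits that quantization discards, so that $p_h(X_k\mid X_{<k})=1$. Using $p_h$ as the reference gives $\sigma=0$, and the bound would imply $\lambda S_D\le L\log V+\sqrt{2LD}$.

For $V$ large enough in terms of $D$, this fails whenever $S_D\ge2L+1$. With $N,b,\delta$ fixed we have $L=o(\sqrt D)$, so the probability of that event tends to $1/2$.
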